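# On the Existence of Smooth Optimal Dual Solutions for Discounted Optimal Control Problems with Inactive State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear programming approach to deterministic optimal control writes the optimal cost as a supremum over $C^1$ subsolutions of the Hamilton-Jacobi-Bellman equation. We determine when this supremum is a maximum. We assume $C^1$ data and a discount factor that exceeds the one-sided Lipschitz constant of the dynamics. We work in a compact region inside the state constraint that traps the optimal trajectories and on which the value function is continuous.

In the first part, we prove that the dual program is attained at an interior point of this region if and only if the value function is differentiable at that point and on an associated limit set. No convexity, controllability or second-order condition is needed. The condition on the limit set disappears when one clock variable is added, and it is absent in unconstrained finite horizon problems. In both cases a classical verification function therefore exists for almost every initial state.

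In the second part, we assume $C^{1,1}$ data, a doubled discount threshold, and $C^{1,1}$ regularity of the value function near the attractor. We construct one subsolution with Hessian bounded by $K$ that equals the value function outside a set of measure $O(1/K)$. For polynomial input-affine problems with a convex input set and a strongly convex input cost, one extra matrix inequality in the sum-of-squares hierarchy then makes the extracted feedback admissible and asymptotically optimal from the interior states outside this set.

## I. Introduction

We consider discounted optimal control problems (OCPs) over an infinite horizon and ask when global optimality can be certified by a single smooth function. The sufficient condition of Carathéodory and Krotov [2] calls for a $C^1$ subsolution of the Hamilton-Jacobi-Bellman (HJB) equation that is tight along the candidate trajectory. Such a verification function reduces the OCP to a pointwise minimization. The value function itself is rarely smooth enough to serve.

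In the linear programming (LP) approach [3]–[5], verification functions are the optimal solutions of the dual program. Kamoutsi, Sutter, Mohajerin Esfahani and Lygeros [1] showed that the value of this program is the relaxed optimal cost when the discount factor exceeds the Lipschitz constant of the dynamics. They then extracted a feedback law from sum-of-squares (s.o.s.) approximations of a dual solution, without a convergence guarantee. Duality theorems of this kind provide only a maximizing sequence, and in general the supremum is not attained [6].

Positive results have required either less smoothness or more structure. Clarke and Vinter [7] obtain Lipschitz verification functions under a normality hypothesis. For smooth Hamiltonians, the value function is $C^2$ near suitable optimal trajectories [8], [9]. In weak KAM theory, Fathi and Siconolfi [10] and Bernard [11] construct global $C^1$ and $C^{1,1}$ critical subsolutions; see [12] for discounted dynamics. That theory uses coercive Hamiltonians, which correspond to fully actuated systems.

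**Contribution.** We characterize dual attainment for general control systems with $C^1$ data, under the discount condition of [1], in a region where the state constraint is inactive (Assumptions II.1 and II.2). Optimal controls may be bang-bang, singular, chattering or nonunique.

Theorem III.1 describes the compact interior sets on which a smooth subsolution can touch the value function. Theorem III.2 deduces a necessary and sufficient condition for attainment. Attainment at almost every initial state follows in three cases: when the value function is differentiable on the attractor (Corollary III.1), after adding a clock (Corollary III.2), and for unconstrained finite horizon problems (Theorem III.3).

Under Assumption IV.1, Theorem IV.1 raises the regularity to $C^{1,1}$, which cannot be improved to $C^2$. Under the further polynomial and convexity conditions of Assumption IV.2, Theorem IV.2 proves convergence of the feedback law of [1] outside a small set, once a Hessian bound is added to the s.o.s. program. Earlier guarantees use a different, density-based design [13], or require $W^{1,\infty}$ approximation of the value function [14]. Active state constraints are not covered, and Example 3 shows that attainment can then fail on an open set.

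The strategy of making a subsolution strict outside a closed set and smoothing it there is taken from [10]. Our new step is a comparison estimate, (6) below, which replaces coercivity. Lemma III.2 collects known consequences of semiconcavity [9], [15]. Lemma IV.1 is a version of Ilmanen's insertion lemma [16] that respects the HJB inequality. The volume estimate that follows it uses the classical method of sliding paraboloids.

**Basic definitions and notations.** For compact $X\subset\mathbb R^n$, $C^1(X)$ consists of the restrictions of $C^1$ functions on $\mathbb R^n$. A *modulus* is a continuous nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A function $w$ is *$K$-semiconvex* if $w+K|x|^2/2$ is convex, and *$K$-semiconcave* if $-w$ is $K$-semiconvex. A function that is both semiconvex and semiconcave is $C^{1,1}$, that is, its gradient is Lipschitz [15].

We write $d_\Gamma$ for the distance to a compact set $\Gamma$. A *gauge* of $\Gamma$ is a bounded $C^\infty$ function $\rho\ge0$ with bounded derivatives whose zero set is $\Gamma$. If $c$ is positive and nondecreasing on $(0,\infty)$, there is a gauge with $\rho\le c(d_\Gamma)$ off $\Gamma$. It is obtained by summing bump functions with sufficiently small coefficients.

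## II. Problem Statement

Let $X\subset\mathbb R^n$ and $U\subset\mathbb R^q$ be compact. By a *control* we mean a relaxed control, i.e., a measurable family $m=(m_t)_{t\ge0}$ of probability measures on $U$. We write $f(x,m_t)=\int f(x,u)\,m_t(du)$, and likewise for $g$. Let $x(\cdot|y,m)$ solve $\dot x=f(x,m_t)$ with $x(0)=y$, and set
$$
J_t(y,m):=\int_0^t e^{-\lambda s}g(x(s|y,m),m_s)\,ds,\qquad J:=J_\infty .
$$
A control is *admissible* if its trajectory stays in $X$. The value $V(y)$ is the minimum of $J(y,m)$ over the admissible controls, or $+\infty$ if there are none. Under the no relaxation gap assumption of [1], it is also the value over ordinary controls.

**Assumption II.1 (Control model).**

- (H1) $f$, $g$, $D_xf$ and $\nabla_xg$ are bounded and uniformly continuous on $\mathbb R^n\times U$.
- (H2) $\lambda>L$, where $L>0$ satisfies $\xi^\top D_xf(x,u)\xi\le L|\xi|^2$ for all $x,u,\xi$.

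Any positive Lipschitz constant of $f$ can serve as $L$, so (H2) follows from the discount condition of [1]. Polynomial data are understood to be modified outside $X$.

The controls form a compact metrizable space, and $x(t|y,m)$, $J_t(y,m)$ and $J(y,m)$ are jointly continuous in their arguments [17]. Our compactness arguments rest on this fact.

**Assumption II.2 (Inactive state constraint).** There is a nonempty compact set $N\subset\operatorname{Int}X$ such that $V|_N$ is finite and continuous, and every optimal trajectory starting in $N$ lies in $\operatorname{Int}N$ for all $t>0$.

This holds, for example, if all the fields $f(\cdot,u)$ point strictly inward along a smooth boundary $\partial N$. In general $X$ need not be invariant, and $V$ may be infinite on $X\setminus N$.

For $S\subset N$, let $R_t(S)$ be the set of points reached at time $t$ by optimal trajectories from $S$. The sets $R_t(N)$ are compact and decrease with $t$. Their intersection
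$$
G:=\bigcap_{t\ge0}R_t(N)\subset\operatorname{Int}N
$$
is the *attractor* of the optimal dynamics.

Let $(A\phi)(x,u):=\lambda\phi(x)-\nabla\phi(x)\cdot f(x,u)$. The dual LP of [1] is
$$
\sup_{\phi\in C^1(X)}\{\phi(x_0):\ A\phi\le g\ \text{ on } X\times U\}. \tag{1}
$$
Its feasible points are the *smooth subsolutions*, and they satisfy $\phi\le V$. For $x_0\in N$ its value is $V(x_0)$; the short argument is recalled after Lemma III.2. The *averaged* dual LP has the same constraint and the objective $\int\phi\,d\mu_0$, for a probability measure $\mu_0$.

If $\phi$ solves (1), then an admissible control is optimal exactly when $g-A\phi$ vanishes almost everywhere along its trajectory. Our problem is to decide when such a $\phi$ exists.

## III. Solvability of the Dual Linear Program

Assumptions II.1 and II.2 are in force unless stated otherwise. An *arc* is a trajectory restricted to a finite interval $[0,t]$. The *regret* of an arc contained in $N$ is
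$$
\Delta(y,m,t):=V(x(t|y,m))-e^{\lambda t}\big(V(y)-J_t(y,m)\big).
$$
By dynamic programming, $\Delta\ge0$, with equality exactly for initial pieces of optimal trajectories. Moreover,
$$
\Delta(y,m,s+t)=e^{\lambda t}\Delta(y,m,s)+\Delta(x(s),m_{s+\cdot},t), \tag{2}
$$
so no subarc has more regret than the whole arc. Integrating $A\phi\le g$ along an arc gives, for every smooth subsolution,
$$
(V-\phi)(x(t))\le\Delta(y,m,t)+e^{\lambda t}(V-\phi)(y). \tag{3}
$$

**Definition III.1.** A nonempty compact set $\Gamma\subset\operatorname{Int}N$ is *stable* if for every $\varepsilon>0$ there is $\delta>0$ such that each arc in $N$ that starts in $\Gamma$ and ends at distance at least $\varepsilon$ from $\Gamma$ has regret at least $\delta$.

Equivalently, whenever arcs start in $\Gamma$ and their regrets tend to zero, all cluster points of their endpoints lie in $\Gamma$. Nonempty intersections of stable sets are therefore stable. By Lemma III.4 below, each nonempty compact $S\subset\operatorname{Int}N$ lies in a smallest stable set $\mathcal A(S)$. We call $\Omega(S):=\mathcal A(S)\cap G$ the *limit set* of $S$.

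**Theorem III.1 (Contact sets).** *Under Assumptions II.1 and II.2, the following are equivalent for a nonempty compact set $\Gamma\subset\operatorname{Int}N$.*

1. *$\Gamma=\{x\in N:\phi(x)=V(x)\}$ for some smooth subsolution $\phi$.*
2. *$\Gamma$ is stable and $V$ is differentiable at every point of $\Gamma$.*

*In this case $\phi$ can be chosen of class $C^\infty$, with $A\phi<g$, outside $\Gamma$.*

**Theorem III.2 (Attainment).** *Under Assumptions II.1 and II.2, let $\mu_0$ have support $S\subset\operatorname{Int}N$. The averaged dual LP is attained if and only if $V$ is differentiable at every point of $S\cup\Omega(S)$. In particular, (1) is attained at $x_0\in\operatorname{Int}N$ if and only if $V$ is differentiable at $x_0$ and on $\Omega(\{x_0\})$.*

**Corollary III.1.** *Suppose in addition that $V$ is differentiable at every point of $G$. Then (1) is attained at $x_0\in\operatorname{Int}N$ if and only if $V$ is differentiable at $x_0$, hence for almost every such $x_0$. For each $\varepsilon>0$, a single smooth subsolution is optimal for all $x_0\in\operatorname{Int}N$ outside a set of measure $\varepsilon$.*

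*Differentiability at a point $z\in G$ holds in either of the following cases.*

- *(i) $z$ is a local minimizer of $V$.*
- *(ii) $f$ and $g$ are $C^1$ in $(x,u)$, and $z$ is the endpoint of an optimal arc in $N$ with a controllable linearization, generated by an ordinary control with values in a compact subset of $\operatorname{Int}U$.*

Case (i) covers regulation problems with $g\ge0$ and $V=0$ on $G$, even if kinks of $V$ accumulate at the target. Case (ii) does not require convergence to an equilibrium. One extra state removes the condition on $G$ altogether.

**Corollary III.2 (One clock variable).** *Under Assumptions II.1 and II.2, let $0<2\beta<\lambda-L$. Add the state $\sigma\in[0,1]$ with $\dot\sigma=-\beta\sigma$, and use the cost $\sigma^2g$ and the discount factor $\lambda-2\beta$. For $x_0\in\operatorname{Int}N$, the dual LP of this OCP at $(x_0,1)$ has value $V(x_0)$. It is attained if and only if $V$ is differentiable at $x_0$, hence for almost every such $x_0$.*

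We prove these results in several steps, starting with the removal of the state constraint.

**Lemma III.1 (Exact penalization).** *The data can be modified outside $X$, preserving (H1) and increasing $L$ arbitrarily little, so that $f$ vanishes outside a closed ball $\mathbb B\supset X$ and the unconstrained OCP has the same values and optimal controls on $N$ as the constrained one.*

*Proof.* Multiply $f$ by a slowly varying cutoff with values in $[0,1]$ that equals one near $X$. Let $\pi$ be a gauge of $X$, and consider the unconstrained problem with cost $g+M\pi$. Its value is at most $V$.

We claim that, for large $M$, its optimal trajectories from $N$ stay in $X$ on $[0,1]$ and lie in $N$ at time $1$. Otherwise, take counterexamples $(y_j,m_j)\to(y,m)$ with $M_j\to\infty$. Their penalized costs are at most $V(y_j)$, which tends to $V(y)$. Hence $\pi$ vanishes along the limit trajectory, and $m$ is admissible and optimal. By Assumption II.2, this trajectory stays in $\operatorname{Int}X$ and is in $\operatorname{Int}N$ at time $1$. Uniform convergence on $[0,1]$ gives a contradiction.

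Tails of optimal controls are optimal, so the claim can be iterated. The penalized optimal controls from $N$ are thus admissible, and the assertion follows. ∎

From now on, $f$, $g$ and $V$ refer to this unconstrained problem, and regret is defined for all arcs in $\mathbb R^n$. Stability of $\Gamma\subset\operatorname{Int}N$ is unaffected. Indeed, by (2) it suffices to test small $\varepsilon$ and to stop each arc when it first reaches distance $\varepsilon$ from $\Gamma$.

**Lemma III.2.** *For an unconstrained OCP satisfying Assumption II.1, the following hold.*

- *(a) The gradients $\nabla_yJ(\cdot,m)$ have a common bound and a common modulus of continuity $\omega$. The function $V$ is bounded and Lipschitz, and $AV\le g$ wherever $V$ is differentiable.*
- *(b) If a function that is differentiable at $z$ touches $V$ locally from below at $z$, then $V$ is differentiable at $z$.*
- *(c) $\nabla V$ is continuous on the set where it exists.*
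- *(d) If $V$ is differentiable at $y$, it is differentiable along every optimal trajectory from $y$.*

*Proof.* (a) The map $y\mapsto x(t|y,m)$ is a $C^1$ diffeomorphism whose derivative has norm at most $e^{Lt}$. The times after $T$ therefore contribute $O(e^{-(\lambda-L)T})$ to $\nabla_yJ$. The times before $T$ contribute an equicontinuous family, by (H1) and Gronwall's inequality. This proves the first two claims. For the last, differentiate $\Delta(y,u,t)\ge0$ at $t=0$ for constant $u$.

(b) If $m$ is optimal at $z$, then $J(\cdot,m)$ touches $V$ from above at $z$. So $V$ is squeezed between two functions that agree and are differentiable at $z$.

(c) Let $y_j\to z$ be points of differentiability, with $z$ one as well. The majorant in (b) gives
$$
V(y_j+h)\le V(y_j)+\nabla V(y_j)\cdot h+|h|\omega(|h|).
$$
Every cluster point of $\nabla V(y_j)$ satisfies the same inequality at $z$, so it equals $\nabla V(z)$.

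(d) Let $m$ be optimal at $y$. Then
$$
V(x(t|y',m))\ge e^{\lambda t}\big(V(y')-J_t(y',m)\big)
$$
for all $y'$, with equality at $y'=y$. Invert the flow and apply (b). ∎

As in [1], part (a) shows that mollifications of $V$, lowered by small constants, are smooth subsolutions that converge uniformly to $V$. Thus (1) has value $V(x_0)$ on $N$. Likewise, $\phi$ solves the averaged dual LP exactly when it is feasible and equals $V$ on the support of $\mu_0$.

The next lemma uses only that $f,g$ are bounded and continuous and that $\lambda\ge0$.

**Lemma III.3 (Smoothing).** *Let $D\subset\mathbb R^n$ be closed and convex with nonempty interior, and let $\rho$ be a gauge of a nonempty compact set $\Gamma\subset D$. Let $W$ be Lipschitz on $D$, with $AW\le g-\rho$ for almost all $x$ and all $u$. Suppose that for every $z\in\Gamma$, $\nabla W(y)$ has a limit $p(z)$ as $y\to z$ through interior points of differentiability.*

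*Then there is $\phi\in C^1(D)$, of class $C^\infty$ off $\Gamma$, with $|\phi-W|\le\rho$ and $A\phi\le g-\rho/4$.*

*Proof.* Fix a smooth probability density $k$ with compact support in $\operatorname{Int}D$, and set
$$
W^\varepsilon(x):=\int W((1-\varepsilon)x+\varepsilon\xi)\,k(\xi)\,d\xi .
$$
These functions are smooth. As $\varepsilon\to0$, we have $W^\varepsilon\to W$ and $AW^\varepsilon\le g-\rho+o(1)$, uniformly on compact sets.

Let $(\chi_i)_{i\ge1}$ be a locally finite smooth partition of unity on $\mathbb R^n\setminus\Gamma$ with compact supports. Choose $\varepsilon_i$ so small that $W_i:=W^{\varepsilon_i}$ satisfies, on $D\cap\operatorname{spt}\chi_i$,
$$
AW_i\le g-\frac\rho2,\qquad (1+|\nabla\chi_i|)\,|W_i-W|\le2^{-i}\min\Big\{d_\Gamma^2,\frac{\rho}{4+4\|f\|_\infty}\Big\}.
$$
We also require $\varepsilon_i(1+|\xi-x|)\le d_\Gamma(x)$ on this set, for all $\xi\in\operatorname{spt}k$.

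Put $\phi:=\sum_i\chi_iW_i$ off $\Gamma$ and $\phi:=W$ on $\Gamma$. Then $|\phi-W|\le\min\{\rho,d_\Gamma^2\}$. Off $\Gamma$,
$$
\nabla\phi=\sum_i\chi_i\nabla W_i+\sum_i(W_i-W)\nabla\chi_i, \tag{4}
$$
and hence $A\phi\le g-\rho/4$ there.

Let $z\in\Gamma$. The function $W(x)-p(z)\cdot x$ has an arbitrarily small Lipschitz constant near $z$ in $D$. So $W$, and with it $\phi$, is differentiable at $z$ with gradient $p(z)$.

As $y\to z$ off $\Gamma$, the second sum in (4) tends to zero. Each $\nabla W_i(y)$ in the first sum is $1-\varepsilon_i$ times an average of $\nabla W$ within distance $d_\Gamma(y)$ of $y$, and $\varepsilon_i\le d_\Gamma(y)$. Thus $\nabla\phi(y)\to p(z)$. The limit function $p$ is continuous on $\Gamma$, so $\phi\in C^1(D)$. The inequality on $\Gamma$ follows by passing to the limit in $AW\le g-\rho$. ∎

The main step is to lower the cost at every point outside $\Gamma$ without changing the value function to first order on $\Gamma$.

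**Proposition III.1.** *Consider an unconstrained OCP satisfying Assumption II.1. Let $\Gamma\subset\mathbb R^n$ be nonempty, compact and stable with respect to all arcs, and let $V$ be differentiable at every point of $\Gamma$. Then there is $\phi\in C^1(\mathbb R^n)$ with $A\phi\le g$ and $\phi=V$ on $\Gamma$. Outside $\Gamma$, it is $C^\infty$ and satisfies $A\phi<g$ and $\phi<V$.*

*Proof.* By Lemma III.2(c) and compactness of $\Gamma$, we can enlarge $\omega$ so that $|\nabla V(y)-\nabla V(z)|\le\omega(|y-z|)$ for all $z\in\Gamma$ and all points of differentiability $y$. Since $V$ is Lipschitz,
$$
|V(z+h)-V(z)-\nabla V(z)\cdot h|\le|h|\omega(|h|),\qquad z\in\Gamma,\ h\in\mathbb R^n. \tag{5}
$$
Define
$$
E(y,m):=J(y,m)-V(y)\ge0,\qquad \eta(s):=3s\,\omega(2s)+s^{\lambda/L},
$$
$$
b(y,m):=E(y,m)+\eta(d_\Gamma(y)).
$$
Because $\lambda>L$, we have $\eta(s)=o(s)$ as $s\to0$.

Fix $y$ and $m$. Let $z\in\Gamma$ be nearest to $y$, put $d=|y-z|$, and consider the reflected point $z'=2y-z$. Lemma III.2(a) and (5) give
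$$
J(z,m)+J(z',m)-2J(y,m)\le2d\,\omega(d),
$$
$$
V(z)+V(z')-2V(y)\ge-4d\,\omega(2d).
$$
Subtracting and using $E(z',m)\ge0$, we obtain $E(z,m)\le2b(y,m)$. Also $\Delta(z,m,t)\le e^{\lambda t}E(z,m)$. Therefore, for all $t\ge0$,
$$
\Delta(z,m,t)\le2e^{\lambda t}b,\qquad |x(t|y,m)-x(t|z,m)|\le e^{Lt}d\le(e^{\lambda t}b)^{L/\lambda}, \tag{6}
$$
where $b=b(y,m)$.

If $e^{\lambda t}b$ is small, stability places $x(t|z,m)$ near $\Gamma$, and (6) then places $x(t|y,m)$ near $\Gamma$. Hence the nondecreasing function
$$
c(s):=\inf\{e^{\lambda t}b(y,m):\ d_\Gamma(x(t|y,m))\ge s\}
$$
is positive for $s>0$. Choose a gauge $\rho$ of $\Gamma$ with $\rho\le\frac\lambda2\min\{1,c(d_\Gamma)^2\}$. For every $y$ and $m$, the substitution $s=e^{\lambda t}b$ gives
$$
\int_0^\infty e^{-\lambda t}\rho(x(t))\,dt\le\frac\lambda2\int_0^\infty e^{-\lambda t}\min\{1,e^{2\lambda t}b^2\}\,dt\le\frac b2\int_0^\infty\frac{\min\{1,s^2\}}{s^2}\,ds=b .
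$$
When $b=0$, the same bound follows from the first inequality.

Let $W$ be the value function for the cost $g-\rho$. Since $J-b=V-\eta(d_\Gamma)$, we have shown that
$$
V-\eta(d_\Gamma)\le W\le V .
$$
So $W=V$ on $\Gamma$, and $W$ is differentiable there. The cost $g-\rho$ satisfies (H1), so Lemma III.2(a) and (c) apply to $W$. Lemma III.3 with $D=\mathbb R^n$ now gives a bounded $\phi$ with $\phi=V$ on $\Gamma$ and $A\phi\le g-\rho/4$. Integrating this inequality along an optimal trajectory from $y\notin\Gamma$ yields $\phi(y)<V(y)$. ∎

**Lemma III.4.** *For nonempty compact $S\subset\operatorname{Int}N$, the set $\Gamma_S:=G\cup\bigcup_{t\ge0}R_t(S)$ is stable. Consequently, $\mathcal A(S)=\Omega(S)\cup\bigcup_{t\ge0}R_t(S)$.*

*Proof.* A limit of points $z_j\in R_{t_j}(S)$ lies in some $R_t(S)$ if the $t_j$ have a bounded subsequence, and in $G$ otherwise. So $\Gamma_S$ is a compact subset of $\operatorname{Int}N$. By (2), it is forward invariant under optimal trajectories.

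Consider arcs in $N$ from $\Gamma_S$ whose regrets tend to zero and whose endpoints tend to $z$. If the durations have a bounded subsequence, a limit arc has zero regret, so $z\in\Gamma_S$. Otherwise, apply the same argument to the final subarcs of any fixed duration $T$. It gives $z\in R_T(N)$ for every $T$, so $z\in G$.

The last assertion follows because a stable set contains all optimal trajectories that start in it. ∎

*Proof of Theorem III.1.* Statement 1 implies stability by (3), and differentiability by Lemma III.2(b). For the converse, restrict the function of Proposition III.1 to $X$. ∎

*Proof of Theorem III.2.* Suppose that a smooth subsolution $\phi$ equals $V$ on $S$. By (3) and Lemma III.4, the set $\{x\in\Gamma_S:\phi(x)=V(x)\}$ is stable. It therefore contains $\mathcal A(S)$, and $V$ is differentiable on it by Lemma III.2(b).

Conversely, suppose that $V$ is differentiable on $S\cup\Omega(S)$. By Lemmas III.2(d) and III.4, it is differentiable on $\mathcal A(S)$. Apply Theorem III.1 to this set. ∎

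*Proof of Corollary III.1.* The first claim follows from Theorem III.2 and Rademacher's theorem. For the second, take a compact set $S\subset\operatorname{Int}N$ of points of differentiability that misses less than $\varepsilon$ of the measure, and apply Theorem III.1 to $\Gamma_S$.

In case (i), a constant touches $V$ from below at $z$. In case (ii), let the arc start at $y$ and have control $u$ and duration $t$. Controllability provides bounded variations $v_1,\dots,v_n$ such that, with $u_\theta=u+\sum_i\theta_iv_i$, the map $\theta\mapsto x(t|y,u_\theta)$ is a local $C^1$ diffeomorphism at $0$. The inequality $\Delta(y,u_\theta,t)\ge0$ is an equality at $\theta=0$, so it defines a $C^1$ function that touches $V$ from below at $z$. In both cases Lemma III.2(b) applies. ∎

*Proof of Corollary III.2.* Apply Lemma III.1 so that $\lambda-2\beta>L$ still holds. In the extended data, replace $\sigma$ by a smooth nondecreasing function that equals $\sigma$ on $[-2,2]$ and is locally constant outside $[-3,3]$. The resulting unconstrained OCP satisfies Assumption II.1. For $|\sigma|\le2$, its value is $\sigma^2V(x)$ and its regret is $\sigma(t)^2\Delta$.

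Every feasible $\phi$ satisfies $\phi(\cdot,1)\le V$ on $N$, and mollification shows that the dual value is $V(x_0)$. Necessity follows from Lemma III.2(b).

For sufficiency, consider the compact set
$$
\widehat\Gamma:=(\mathbb B\times\{0\})\cup\{(z,e^{-\beta t}):\ t\ge0,\ z\in R_t(\{x_0\})\}.
$$
Take arcs from $\widehat\Gamma$ with regrets tending to zero. They stay in $\mathbb B\times[0,1]$, so we may assume that their endpoints converge to some $(z,\sigma)$. If $\sigma=0$, this point is in $\widehat\Gamma$. If $\sigma>0$, the durations are bounded and $\Delta\to0$, so a limit arc is optimal and again $(z,\sigma)\in\widehat\Gamma$. Thus $\widehat\Gamma$ is stable.

The function $\sigma^2V(x)$ is differentiable where $\sigma=0$, and on the rest of $\widehat\Gamma$ by Lemma III.2(d). Proposition III.1 completes the proof. ∎

Over a finite horizon, neither (H2) nor Assumption II.2 is needed.

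**Theorem III.3 (Finite horizon).** *Let $f$, $g$ and a terminal cost $g_T$ have the regularity in (H1). Let $v(t,x)$ be the minimum of $\int_t^Tg\,ds+g_T(x(T))$, without state or endpoint constraints. There is $\phi\in C^1([0,T]\times\mathbb R^n)$ with*
$$
\partial_t\phi+\nabla_x\phi\cdot f+g\ge0,\qquad \phi(T,\cdot)\le g_T,\qquad \phi(0,x_0)=v(0,x_0)
$$
*if and only if $v(0,\cdot)$ is differentiable at $x_0$. This holds for almost every $x_0$.*

*Proof.* By Gronwall's inequality, the spatial gradients of the costs of fixed controls have a bound and a modulus that are independent of the control and of the initial time. So the proofs of Lemma III.2(b)–(d) apply in the variable $x$. Necessity follows from (b).

For sufficiency, let $\Gamma$ be the union of the graphs of the optimal trajectories from $(0,x_0)$. It is compact. Put
$$
\psi(y):=v(0,y)-\min\{1,|y-x_0|^2\},
$$
and let $b(y,m)$ be the cost of $m$ from $(0,y)$ minus $\psi(y)$. If $b(y_j,m_j)\to0$, then $y_j\to x_0$ and every cluster point of $m_j$ is optimal. Hence there is a gauge $\rho$ of $\Gamma$ with
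$$
\rho(t,x(t|y,m))\le b(y,m)/(T+1)
$$
for all $y$, $m$ and $t\in[0,T]$.

Let $W$ be the value function for the costs $g-\rho$ and $g_T-\rho(T,\cdot)$. It is Lipschitz, and $\psi\le W(0,\cdot)\le v(0,\cdot)$. Thus $W(0,\cdot)$ is differentiable at $x_0$, and the original optimal controls from $x_0$ remain optimal.

By (d), $\nabla_xW$ exists on $\Gamma$. The argument for (c), with varying times, shows that $\nabla_xW$ has a limit at every point of $\Gamma$. At interior points of differentiability, the HJB equation
$$
\partial_tW=-\min_{u\in U}(g-\rho+\nabla_xW\cdot f)
$$
holds [15, Ch. 7], so $\partial_tW$ has a limit as well. Apply Lemma III.3 with $D=[0,T]\times\mathbb R^n$, the field $(1,f)$ and $\lambda=0$. The bound $|\phi-W|\le\rho$ gives both boundary conditions. ∎

## IV. Second-Order Subsolutions, Control Synthesis and Examples

We return to the infinite horizon and strengthen the hypotheses. The modifications in Lemma III.1 preserve them.

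**Assumption IV.1 (Second-order data).**

- (A1) $D_xf$ and $\nabla_xg$ are Lipschitz in $x$, uniformly in $u$, and $\lambda>2L$.
- (A2) $V$ is $C^{1,1}$ in a neighborhood of $G$.

Nothing is assumed about the singularities of $V$ away from $G$.

**Theorem IV.1 (Subsolutions with bounded Hessian).** *Under Assumptions II.1, II.2 and IV.1, there is $C$ with the following property. For all large $K$, there is a smooth subsolution $V_K\in C^{1,1}(\mathbb R^n)$, with $-KI\preceq D^2V_K\preceq CI$ almost everywhere, whose contact set*
$$
Z_K:=\{x\in N:V_K(x)=V(x)\}
$$
*contains a neighborhood of $G$ and satisfies $\operatorname{vol}(N\setminus Z_K)\le C/K$. In particular, (1) has a $C^{1,1}$ solution for almost every $x_0\in N$.*

For bounded continuous $w$, let $P_Kw$ be its largest $K$-semiconvex minorant, and set
$$
\mathcal T_tw(y):=\min_m\{J_t(y,m)+e^{-\lambda t}w(x(t|y,m))\}.
$$
We call $w$ a *weak subsolution* if $w\le\mathcal T_tw$ for all $t\ge0$. This implies $w\le V$, and also $Aw\le g$ if $w$ is $C^1$.

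**Lemma IV.1 (Insertion).** *Under (H1) and (A1), there are $\ell$ and $C_0$ with the following property. For each $K>0$ there is a largest $K$-semiconvex weak subsolution $V_K$, and the functions $V_K$, $V$ and $P_KV$ are $\ell$-Lipschitz and $C_0$-semiconcave. In particular, $V_K\in C^{1,1}$.*

*Proof.* Let $\ell:=\|\nabla_xg\|_\infty/(\lambda-L)$. Let $\mathcal D$ be the set of bounded $\ell$-Lipschitz functions that satisfy
$$
w(y+h)+w(y-h)-2w(y)\le C_0|h|^2\quad\text{for all }y,h.
$$

The operator $P_K$ preserves $\mathcal D$. Indeed, if $w\in\mathcal D$ and $\bar w=P_Kw$, then
$$
\bar w(\cdot+h)-\ell|h|\qquad\text{and}\qquad\tfrac12\big(\bar w(\cdot+h)+\bar w(\cdot-h)-C_0|h|^2\big)
$$
are $K$-semiconvex minorants of $w$. They therefore lie below $\bar w$.

For $C_0$ large, $\mathcal T_\delta$ also preserves $\mathcal D$ for all $\delta\le1$. The Lipschitz bound follows from the choice of $\ell$. For the second differences, take a control that attains $\mathcal T_\delta w(y)$, and let $x$ and $x_\pm$ be its trajectories from $y$ and $y\pm h$. Then $|x_\pm-x|\le e^{Lt}|h|$. The function $\zeta=x_++x_--2x$ satisfies $\dot\zeta=D_xf\,\zeta+O(|h|^2)$ and $\zeta(0)=0$, so $|\zeta(t)|\le C_1t|h|^2$ for $t\le1$. After enlarging $C_1$, the second difference of the running cost is at most $C_1|h|^2$. The second difference of $\mathcal T_\delta w$ is thus at most
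$$
\big(C_0e^{-(\lambda-2L)\delta}+C_1(1+\ell)\delta\big)|h|^2 .
$$
Since $\lambda>2L$, this is at most $C_0|h|^2$ for a large $C_0$ independent of $\delta$ and $K$.

The fixed point $V$ of $\mathcal T_\delta$ now belongs to $\mathcal D$, and so does $P_KV$. The map $P_K\mathcal T_\delta$ is monotone and contracts the supremum norm by $e^{-\lambda\delta}$. It has a fixed point $w_\delta\in\mathcal D$.

Every bounded $K$-semiconvex $w$ with $w\le\mathcal T_\delta w$ satisfies $w\le P_K\mathcal T_\delta w$, so $w\le w_\delta$ by iteration. This applies to $w_{\delta/2}$ and to every $K$-semiconvex weak subsolution, including the constant $-\|g\|_\infty/\lambda$. Hence $w_{2^{-j}}$ decreases to a $K$-semiconvex function $V_K\in\mathcal D$ that dominates all these subsolutions. It satisfies $V_K\le\mathcal T_tV_K$ for dyadic $t$, and for all $t$ by continuity. ∎

*Proof of Theorem IV.1.* We construct a semiconvex weak subsolution with a large contact set. Let $\psi:=P_kV$ with $k$ large, and let $Z:=\{\psi=V\}$. Since $\ell|h|\le\ell^2/(2k)+k|h|^2/2$,
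$$
0\le V-\psi\le\ell^2/(2k). \tag{7}
$$
By (A2) and the Lipschitz bound on $V$, there is a fixed open set $O$, with $G\subset O\subset N$, such that for large $k$ a paraboloid with Hessian $-kI$ touches $V$ globally from below at each point of $O$. Thus $O\subset Z$.

For $p\in\mathbb R^n$, any minimizer $y$ of $V+k|\cdot-p|^2/2$ lies in $Z$ and satisfies $p=y+\nabla\psi(y)/k$. So the map $y\mapsto y+\nabla\psi(y)/k$ sends $Z$ onto $\mathbb R^n$. By Lemma IV.1, it is $(1+C_0/k)$-Lipschitz and moves points by at most $\ell/k$. For a ball $B_a\supset N$ of radius $a$, we get
$$
\operatorname{vol}B_a\le(1+C_0/k)^n\operatorname{vol}(Z\cap B_{a+\ell/k}).
$$
It follows that $\operatorname{vol}(N\setminus Z)=O(1/k)$.

Choose $T$ with $R_T(N)\subset O$ and $e^{\lambda T}\ge2$. By compactness, there is $c>0$ such that $d_N(y)^2+\Delta(y,m,T)<c$ implies $x(T|y,m)\in O$. Neither $T$ nor $c$ depends on $k$. Put
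$$
\psi_0:=\psi-\min\{d_N^2,c/2\}.
$$
This function is $(k+2)$-semiconvex, and it is Lipschitz uniformly in $k$. By (7), $\psi_0\ge V-c$ for large $k$. Define $F_{m,t}$ on $\mathbb R^n$ by
$$
F_{m,t}(x(t|y,m)):=e^{\lambda t}\big(\psi_0(y)-J_t(y,m)\big).
$$
Then
$$
(V-F_{m,t})(x(t))=\Delta(y,m,t)+e^{\lambda t}(V-\psi_0)(y)\ge0. \tag{8}
$$
On $O$ we have $F_{m,T}\le V=\psi_0$. Outside $O$, (8) and the choice of $c$ give $F_{m,T}\le V-c\le\psi_0$. Hence $F_{m,T}\le\psi_0$ everywhere, and $F_{m,t}\le F_{m_{T+\cdot},\,t-T}$ for $t\ge T$. Therefore
$$
w:=\sup_{m,\ t\ge0}F_{m,t}=\sup_{m,\ t\le T}F_{m,t}.
$$

The first expression and concatenation of arcs show that $w\le\mathcal T_tw$ for all $t$. For $t\le T$, the inverse flows and the functions $J_t(\cdot,m)$ have uniformly bounded and uniformly Lipschitz derivatives. The second expression then shows that $w$ is $C_2k$-semiconvex, with $C_2$ independent of $k$. Taking $k=K/C_2$, we conclude that
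$$
\psi_0\le w\le V_K\le V,
$$
so $Z\cap N\subset Z_K$. ∎

We now apply this result to the controller extraction of [1].

**Assumption IV.2 (Polynomial data).** On $X\times U$, $f$ and $g$ are polynomial, $f$ is affine in $u$, and $g$ is uniformly strongly convex in $u$. The set $U$ is convex. The set $X\times U$ is basic semialgebraic, and its description includes a ball constraint.

Let $Q_r$ denote the quadratic module of such a description, truncated at degree $2r$. By Putinar's theorem [18], every polynomial that is strictly positive on the set belongs to $Q_r$ for large $r$. We add one constraint to the averaged s.o.s. program of [1]:
$$
s_r:=\sup_{\deg\phi\le2r}\Big\{\int_N\phi\,dx:\ g-A\phi\in Q_r(X\times U),\ \ \xi^\top(D^2\phi+KI)\xi\in Q_r(X\times U\times\mathbb S^{n-1})\Big\}. \tag{9}
$$
Let $\phi_r$ be any feasible polynomials with $s_r-\int_N\phi_r\,dx\to0$. The feedback law is unchanged:
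$$
u_r(x):=\kappa(x,\nabla\phi_r(x)),\qquad \kappa(x,p):=\arg\min_{u\in U}\{g(x,u)+p\cdot f(x,u)\}.
$$
By strong convexity, $\kappa$ is Lipschitz on bounded subsets of $X\times\mathbb R^n$.

**Theorem IV.2 (Control synthesis).** *Let Assumptions II.1, II.2, IV.1 and IV.2 hold, and fix a large $K$. Let $S\subset Z_K\cap\operatorname{Int}N$ be compact. For large $r$, the closed-loop trajectories of $u_r$ from $S$ remain in $X$ for all time. Their costs converge to $V$ uniformly on $S$.*

*Proof.* The values $s_r$ increase to a limit $s_\infty\le\int_NV\,dx$. Fix $r$ and $\varepsilon>0$. In a neighborhood of $X$, the function $\max\{\phi_r,V_K\}$ is locally $(K+\varepsilon)$-semiconvex and satisfies the HJB inequality almost everywhere, up to $\varepsilon$. Mollify it and approximate the result in $C^2(X)$ by a polynomial. Then take a convex combination with weight $O(\varepsilon)$ on the constant $-(\|g\|_\infty+1)/\lambda$.

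Both polynomials in (9) are now strictly positive, so the result is feasible at some order. Letting $\varepsilon\to0$ gives $\int_N\max\{\phi_r,V_K\}\,dx\le s_\infty$. Hence the negative part of $e_r:=\phi_r-V_K$ tends to zero in $L^1(N)$.

We also have $e_r\le V-V_K$ on $N$, and $e_r$ is $(K+C_0)$-semiconvex on balls in $N$. An $L^1$-bounded family of uniformly semiconvex functions is locally equi-Lipschitz [19, Sec. 6.3]. So the negative part of $e_r$ tends to zero locally uniformly in $\operatorname{Int}N$.

By (3), optimal trajectories do not leave $Z_K$. Using Lemma III.4, we may therefore enlarge $S$ so that it is invariant under optimal trajectories and contains a neighborhood of $G$. The function $V-V_K$ is semiconcave, nonnegative and zero on $S$. Hence there are $a>0$ and positive $\varepsilon_r\to0$ such that
$$
-\varepsilon_r\le e_r(y)\le C'|y-z|^2\qquad\text{for } z\in S,\ |y-z|\le3a .
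$$
Apply the semiconvexity inequality for $e_r$ at $y$, with a step of length $|y-z|+\sqrt{\varepsilon_r}$ in the direction of $\nabla e_r(y)$. As $\nabla V_K$ is Lipschitz, we obtain for large $r$
$$
|\nabla\phi_r(y)-\nabla V_K(z)|\le C''\big(|y-z|+\sqrt{\varepsilon_r}\big),\qquad z\in S,\ |y-z|\le a. \tag{10}
$$

Along an optimal trajectory $x^*$ from $S$, the function $g-AV_K$ vanishes. The optimal control is thus $\kappa(x^*,\nabla V_K(x^*))$. Choose $T>0$ with $R_T(N)\subset\operatorname{Int}S$. By (10) and Gronwall's inequality, the closed-loop state and input stay within $O(\sqrt{\varepsilon_r})$ of the optimal ones on $[0,T]$, uniformly over initial states in $S$.

For large $r$, this closed-loop arc stays in $N$, ends in $S$, and has regret $O(\sqrt{\varepsilon_r})$. The argument can therefore be repeated on each interval $[(j-1)T,jT]$. If $\Delta_j$ is the regret on that interval, the total cost exceeds $V$ by
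$$
\sum_{j\ge1}e^{-\lambda jT}\Delta_j=O(\sqrt{\varepsilon_r}).\qquad∎
$$

We close with three polynomial examples that mark the limits of these results.

**Example 1 (The limit set matters, and $C^2$ is impossible).** Let $\dot x=-x$, $g=u(x-a)$, $U=[-1,1]$, $X=[-3,3]$ and $N=[-2,2]$, so that $G=\{0\}$.

For $a=0$, we have $V=-|x|/(1+\lambda)$. Although $V$ is differentiable at each $x_0\ne0$, Theorem III.2 shows that (1) is attained at no point of $\operatorname{Int}N$.

For $a=1$, $V$ is affine near $0$, so Theorem IV.1 applies. The identity $xV'=-|x-1|-\lambda V$ shows that $V$ is not twice differentiable at $1$. For $x_0\in(1,2)$, every solution of (1) equals $V$ on $(0,x_0]$, so none is $C^2$.

**Example 2 (The condition $\lambda>L$ is sharp).** Let $\dot x=x-x^3$, $g=u(1-x)$, $U=[0,1]$, $X=[-2,2]$, $N=[-3/2,3/2]$ and $\lambda=L=1$. Then $V=0$ on $[-2,1]$, and its right derivative at $1$ is $-1/3$. The set $\{0\}$ is stable and $V$ is smooth near it, so $x_0=0$ meets the criterion of Theorem III.2.

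Suppose that $\phi$ solves (1) at $0$. Then $\phi(y)=o(y)$. For fixed $z\in(0,1)$, the travel time $t$ from $y$ to $z$ satisfies $e^t=O(1/y)$ as $y\downarrow0$. Taking $u=0$ gives $\phi(z)\ge e^t\phi(y)\to0$. Hence $\phi=0$ on $[0,1]$, which contradicts $\phi\le V$ to the right of $1$.

**Example 3 (An active constraint).** Let $\dot x_1=x_2$, $\dot x_2=u$, $g=x_1$, $\lambda=2$, $U=[-1,1]$ and $X=[0,2]\times[-2,2]$. From any $x_0$ near $(1,0)$, apply $u=-1$ until a time $t_1$, then $u=1$ until the origin is reached at time $t_2$, and then $u=0$.

This control is optimal. For any admissible trajectory $\tilde x$, the difference $\tilde x_1-x_1$ is nonnegative before $t_1$ and after $t_2$, and it is concave in between. So $V$ is smooth near $(1,0)$, and the optimal trajectory ends at a minimizer of $V$.

Suppose that $\phi$ solves (1), whose value is $V(x_0)$ by [1]. Then $\phi=V$ along the optimal trajectory, so $\phi(0)=0$, and
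$$
2\phi-x_2\partial_1\phi+|\partial_2\phi|\le x_1\quad\text{on }X.
$$
At the origin this gives $\partial_2\phi(0)=0$. On the line $x_1=0$, using both signs of $x_2$, it then gives $\partial_1\phi(0)=0$.

Now delay the switch by $\varepsilon$, and stop at the time $\tau$ when the new trajectory $\tilde x$ reaches $x_1=0$. As $\varepsilon\to0$, we have $\tau\to t_2$ and $|\tilde x(\tau)-x(\tau)|=O(\varepsilon)$. The subsolution inequality along $\tilde x$ and the equality along $x$ give, for some $c>0$,
$$
0\le\int_0^\tau e^{-2t}(\tilde x_1-x_1)\,dt+e^{-2\tau}\big(\phi(\tilde x(\tau))-\phi(x(\tau))\big)\le-c\varepsilon+o(\varepsilon).
$$
This is a contradiction. Thus (1) has no solution on an open set of initial states.
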